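\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable Acceleration beyond Quadratic Programming:\\
A Multilevel Primal--Dual Method for Convex Objectives\\ with Lipschitz Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a deterministic first-order method that is almost optimally accelerated and whose output is a Lipschitz function of the objective, for perturbations of every size.
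The method minimizes a $\mu$-strongly convex function with condition number $\kappa$ over a closed convex set of diameter $R$.
If the Hessian is $M$-Lipschitz with $MR/\mu\le\exp(\kappa^{o(1)})$, it comes within $\eps R$ of the solution using $\kappa^{1/2+o(1)}+O(\sqrt\kappa\log(1/\eps))$ gradients and projections.
Replacing the objective by another one in the class, with gradient within $\Delta$, moves the output by at most $9\Delta/\mu$.
Gradient descent has a guarantee of this kind but takes order $\kappa$ steps.
Our construction uses the auxiliary-variable splitting of the quadratic programming solver cuPDQPx, at each level of a recursion, to erase the sensitivity that momentum creates.
We also prove that the growth condition on $M$ cannot be relaxed.
If $MR/\mu=\exp(\kappa^\gamma)$ for a fixed $\gamma\in(0,1]$ and $\eps=10^{-4}$, then every method that is stable up to a constant factor needs $\Omega(\kappa^{(1+\gamma)/2})$ rounds of queries in high dimension, even with randomization and parallel queries.
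\end{abstract}

\section{Introduction}

A first-order solver is often one component of a larger computation.
Its output may be differentiated, passed to an outer fixed-point iteration, or used as a statistical estimator.
In these uses the output should be a Lipschitz function of the data, as the exact solution of a strongly convex problem is.
Gradient descent has this property, but its step count is proportional to the condition number $\kappa$.
Nesterov's method reduces $\kappa$ to $\sqrt\kappa$.
However, Attia and Koren \cite{AK21} showed that on smooth convex functions it can amplify a perturbation exponentially in the number of steps.
They asked whether some other accelerated method is polynomially stable.

Recent work on quadratic programming (QP) shows that momentum and stability can coexist.
The solver cuPDQPx of Lu, Peng and Yang \cite{LPY26} evaluates the quadratic term at an auxiliary variable, which is a running average of extrapolated primal iterates.
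The resulting primal--dual hybrid gradient (PDHG) step is explicit, and it is firmly nonexpansive even when projections are active.
Its metric is built from the constant Hessian of the objective, so the argument does not apply to other objectives.

In this paper, we determine how far stable acceleration extends beyond QP.
The answer is governed by the distance $r$ over which the Hessian is nearly constant, compared with the diameter $R$ of the feasible set.
Our contributions are as follows.

\begin{enumerate}
\item \textbf{A stable and almost optimal method.}
For strongly convex problems with $\log(R/r)\le\kappa^{o(1)}$, we give a method that takes $\kappa^{1/2+o(1)}+O(\sqrt\kappa\log(1/\eps))$ steps.
Its Lipschitz constant is at most nine times the worst-case constant of the exact solution (Theorem~\ref{thm:upper}).
The result is free of the dimension and allows projections and quadratically penalized linear constraints.

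\item \textbf{Convex programs with linear constraints.}
For convex objectives with Lipschitz Hessians on a bounded set, we obtain the optimal sublinear rate up to a subpolynomial factor, together with Lipschitz dependence on the objective and on the initial point (Corollary~\ref{cor:convex}).
For this class, and up to that factor, this answers the question of \cite{AK21} for all perturbation sizes at once.

\item \textbf{The threshold for stable acceleration.}
When $R/r\ge\kappa^{32}$, we prove that constant-factor stability and a small constant accuracy require $\Omega(\min\{\kappa,\sqrt{\kappa\log(R/r)}\})$ rounds in high dimension (Theorem~\ref{thm:lower}).
This holds for randomized and parallel methods.
Hence $\kappa^{1/2+o(1)}$ steps suffice if and only if $\log(R/r)\le\kappa^{o(1)}$.
\end{enumerate}

These are complexity results in exact arithmetic.
The method needs the parameters of the problem class, and we do not determine the exact size of the subpolynomial factor.

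\subsection{Problem formulation and notation}

Let $X\subset\R^d$ be a nonempty compact convex set of diameter at most $R$, and let $X^+:=\{x:\dist(x,X)\le R\}$.
Let $A$ be a matrix and $S$ a nonempty closed convex set. We study
\begin{equation}\label{eq:problem}
\min_{x\in X}\ F(x):=f(x)+\tfrac12\dist(Ax,S)^2 .
\end{equation}
A penalty parameter can be absorbed into $A$ and $S$, and the second term may be absent.
For $0<\mu\le L$ and $0<r\le R$, the class $\mathcal C(\mu,L,r)$ consists of the twice continuously differentiable $f$ such that, for $x,x'\in X^+$,
\begin{equation}\label{eq:class}
\mu I\preceq\nabla^2f(x)\preceq LI-A^\top A,\qquad
\norm{\nabla^2f(x)-\nabla^2f(x')}\le\frac{\mu}{24}\quad\text{if }\norm{x-x'}\le r .
\end{equation}
If the Hessian is $M$-Lipschitz, one can take $r=\min\{R,\mu/(24M)\}$.
No regularity is required of $X$ or $S$.
We write $\kappa:=L/\mu$, we denote the minimizer by $x^\star(f)$, and $\norm v_B^2:=v^\top Bv$.

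A \emph{step} uses at most one gradient of $f$ at a point of $X^+$, one product with each of $A$ and $A^\top$, and one projection onto each of $X$ and $S$.
The distance between two objectives is
\[
\Delta(f,f'):=\sup_{x\in X^+}\norm{\nabla f(x)-\nabla f'(x)} .
\]
For example, changing a linear term from $c^\top x$ to $c'^\top x$ gives $\Delta=\norm{c-c'}$.
Strong convexity yields $\norm{x^\star(f)-x^\star(f')}\le\Delta(f,f')/\mu$, and this is sharp.
A method with output $\hat x(f)\in X$ is \emph{$\eps$-accurate} and \emph{$\Lambda$-stable} if, for all $f,f'$ in the class,
\begin{equation}\label{eq:def}
\norm{\hat x(f)-x^\star(f)}\le\eps R,\qquad
\norm{\hat x(f)-\hat x(f')}\le\Lambda\,\Delta(f,f')/\mu .
\end{equation}

We use two standard facts about the projected gradient step $x^+=\proj_X(x-\nabla F(x)/L)$ from $x\in X$.
First, $F(x^+)-F(x^\star)\le\frac L2\norm{x-x^\star}^2$.
Second, the steps for $f$ from $x$ and for $f'$ from $x'$ satisfy
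\begin{equation}\label{eq:pg}
\norm{x^+-x'^+}\le(1-\kappa^{-1})\norm{x-x'}+\kappa^{-1}\Delta(f,f')/\mu .
\end{equation}

\subsection{Stable acceleration: Challenges and Existing Approaches}

By~\eqref{eq:pg}, projected gradient descent is $1$-stable and takes $O(\kappa\log(1/\eps))$ steps.

A second approach solves the problem accurately and inherits the stability of its solution.
Any $\eps$-accurate method satisfies $\norm{\hat x(f)-\hat x(f')}\le\Delta/\mu+2\eps R$.
Combined with regularization, this idea gives the accelerated uniformly stable method of \cite{AK22} and the reproducible methods of \cite{ZYKH23}.
These methods are efficient for a prescribed perturbation size, and they need no continuity of the Hessian.
Their cost grows without bound as that size tends to zero.
The estimate says nothing about smaller perturbations, and in particular nothing about derivatives of the output.

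A third approach runs an accelerated method until $f$ looks quadratic and then switches to a locally contractive iteration.
The first phase takes about $\sqrt\kappa$ steps and may amplify a perturbation by $\exp(\Theta(\sqrt\kappa))$.
The second phase needs about $\sqrt\kappa$ steps to halve a perturbation.
Undoing the amplification therefore takes about $\kappa$ steps, and nothing is gained.

Our method erases sensitivity before much of it has accumulated.
It takes only $\kappa^{o(1)}$ momentum steps, each on an approximate proximal map, and then applies the local contraction.
The proximal subproblems are better conditioned, and the same procedure solves them stably.

\subsection{Related literature}

\paragraph{Explicit primal--dual splittings.}
Our local iteration is that of \cite{LPY26}, with a gradient in place of the affine map and with part of the strong convexity moved into the primal proximal step.
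It descends from PDHG \cite{CP11}.
The proximal point description of PDHG is due to He and Yuan \cite{HY12}; see also \cite{LY23}.
Evaluating the gradient at an averaged point within a primal--dual scheme goes back to Lan and Zhou \cite{LZ18}.
Contraction of PDHG for bilinear couplings is studied in \cite{DBGLD25}.
Our outer loop is the accelerated proximal point method of G\"uler \cite{G92}, used with inexact subproblems as in Catalyst \cite{LMH15}.

\paragraph{Stability and differentiation of solvers.}
Stability of gradient descent was analyzed in \cite{HRS16}.
Chen, Jin and Yu \cite{CJY18} proved polynomial stability of Nesterov's method for quadratics, and \cite{AK21} disproved their conjecture for general smooth functions.
Convergence of the derivatives of iterative methods, including inertial ones, is studied in \cite{Gi92,MO20,BPV22}.
Our question is how many steps are needed for a bound that holds uniformly over a class of objectives.

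\paragraph{Oracle lower bounds.}
We start from Nesterov's tridiagonal quadratic \cite{N04} and hide its coordinates by a random rotation and thresholding, following \cite{Ne94,WS16}.
We join two functions with the regularization of Lasry and Lions \cite{LL86}, under a condition related to smooth convex interpolation \cite{THG17}.
The new element is one function that contains two almost coincident copies of the tridiagonal instance, arranged so that quickly reachable approximate minimizers of the two copies lie much farther apart than their data.

\subsection{Paper organization}

Section~\ref{sec:local} proves that the auxiliary-variable splitting contracts near the solution.
Section~\ref{sec:multi} builds and analyzes the multilevel method.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists open questions.

\section{Auxiliary-Variable Splitting for Nonquadratic Objectives}\label{sec:local}

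We first describe the iteration and its proximal point form. We then show that it forgets its starting point at the accelerated rate.

\subsection{Primal--dual splitting scheme}

Set $\nu:=\mu/2$, $\beta:=1/(3\sqrt\kappa)$ and $\tau:=\beta/\nu$. One step maps $z=(x,w,y)$ to $z^+=(x^+,w^+,y^+)$ by
\begin{subequations}\label{eq:iter}
\begin{align}
x^+&=\proj_X\Big(\frac{x-\tau(\nabla f(w)-\nu w+A^\top y)}{1+\beta}\Big),\qquad \bar x=2x^+-x,\\
w^+&=\frac{w+\beta\bar x}{1+\beta},\\
y^+&=\frac{y+\beta A\bar x-\beta\proj_S(A\bar x+y/\beta)}{1+\beta}.
\end{align}
\end{subequations}
For $u\in X$, let $z(u):=(u,u,Au-\proj_S(Au))$.
The optimality condition of~\eqref{eq:problem} shows that $z(x^\star)$ is a fixed point.

\paragraph{Proximal point interpretation.}
Fix $f\in\mathcal C(\mu,L,r)$ with minimizer $x^\star$, and let $Q:=\nabla^2f(x^\star)-\nu I\succeq\nu I$.
This matrix appears only in the analysis. Define
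\[
P:=\begin{pmatrix}\tau^{-1}I&-Q&-A^\top\\-Q&\beta^{-1}Q&0\\-A&0&\beta^{-1}I\end{pmatrix},\qquad
\mathcal F(z):=\begin{pmatrix}\nu x+N_X(x)+Qw+A^\top y\\Qw-Qx\\y+\partial h_S(y)-Ax\end{pmatrix},
\]
where $N_X$ is the normal cone of $X$ and $h_S$ is the support function of $S$.
With $e:=\nabla f(w)-\nabla^2f(x^\star)w$, the updates~\eqref{eq:iter} imply
\begin{equation}\label{eq:ppm}
P(z-z^+)-(e,0,0)\in\mathcal F(z^+).
\end{equation}
For the last row, note that $y^+$ is the proximal point of $\beta(\frac12\norm\cdot^2+h_S)$ at $y+\beta A\bar x$, by Moreau's identity.
A step for another objective $f'$ satisfies~\eqref{eq:ppm} with the same $P$ and $\mathcal F$, and with $e':=\nabla f'(w')-\nabla^2f(x^\star)w'$.

Let $B:=\operatorname{diag}(\nu I,Q,I)$, so that the block diagonal part of $P$ is $B/\beta$.
Since $Q+A^\top A\preceq LI$,
\[
2|x^\top Qw+x^\top A^\top y|\le2\sqrt L\norm x\big(\norm w_Q^2+\norm y^2\big)^{1/2}\le\sqrt{2\kappa}\,\norm z_B^2\le\frac1{2\beta}\norm z_B^2 .
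\]
Hence $\frac12B\preceq\beta P\preceq\frac32B$. The norm $\norm z_*^2:=(2\beta/\nu)\norm z_P^2$ therefore satisfies
\begin{equation}\label{eq:norms}
\max\{\norm x^2,\norm w^2\}\le\nu^{-1}\norm z_B^2\le\norm z_*^2\le3\nu^{-1}\norm z_B^2 .
\end{equation}
The map $I-\proj_S$ is nonexpansive, so $\norm{z(u)-z(u')}_B^2\le L\norm{u-u'}^2$. It follows that
\begin{equation}\label{eq:init}
\norm{z(u)-z(u')}_*\le3\sqrt\kappa\,\norm{u-u'} .
\end{equation}

\subsection{Local contraction}

The next result compares two arbitrary runs, which may have different active sets at every step.

\begin{prop}\label{prop:contract}
Let $f,f'\in\mathcal C(\mu,L,r)$. Let $z^+$ be the step for $f$ from $z$, and $z'^+$ the step for $f'$ from $z'$.
If $w$ and $w'$ lie within $r$ of $x^\star(f)$, then
\[
\norm{z^+-z'^+}_*\le(1-\vartheta)\norm{z-z'}_*+\vartheta\,\frac{8\Delta(f,f')}\mu,\qquad
\vartheta:=\frac{3\beta}{6+4\beta}\ge\frac1{9\sqrt\kappa}.
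\]
\end{prop}

\begin{proof}
Write $\zeta=z-z'$ and $\zeta^+=z^+-z'^+$.
The operator $\mathcal F$ is the sum of $B$, a skew-symmetric matrix, and a monotone operator.
Subtracting the two inclusions~\eqref{eq:ppm} and pairing with $\zeta^+$ gives
\[
\norm{\zeta^+}_P^2+\norm{\zeta^+}_B^2\le\ip{\zeta}{P\zeta^+}+\norm{e-e'}\,\norm{x^+-x'^+}.
\]
Multiply by $2\beta/\nu$ and use~\eqref{eq:norms} to get
\[
(1+\tfrac23\beta)\norm{\zeta^+}_*\le\norm\zeta_*+\frac{4\beta}\mu\norm{e-e'} .
\]
The ball of radius $r$ about $x^\star(f)$ lies in $X^+$.
By~\eqref{eq:class}, $\norm{e-e'}\le\frac\mu{24}\norm{w-w'}+\Delta\le\frac\mu{24}\norm\zeta_*+\Delta$.
Thus $(1+\frac23\beta)\norm{\zeta^+}_*\le(1+\frac16\beta)\norm\zeta_*+4\beta\Delta/\mu$, which is the claim.
\end{proof}

Let $\mathcal P_K(f,u)\in X$ be the $x$-component after $K$ steps of~\eqref{eq:iter} from $z(u)$. We call this map \emph{polishing}.

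\begin{lemma}\label{lem:polish}
Let $f,f'\in\mathcal C(\mu,L,r)$. Suppose that $u,u'\in X$ lie within $r/(9\sqrt\kappa)$ of $x^\star(f)$ and $x^\star(f')$, respectively.
With $\lambda_K:=3\sqrt\kappa\exp(-K/(9\sqrt\kappa))$,
\begin{align}
\norm{\mathcal P_K(f,u)-x^\star(f)}&\le\lambda_K\norm{u-x^\star(f)},\label{eq:polacc}\\
\norm{\mathcal P_K(f,u)-\mathcal P_K(f',u')}&\le\lambda_K\norm{u-u'}+8\Delta(f,f')/\mu .\label{eq:polstab}
\end{align}
All gradients are evaluated in $X^+$.
\end{lemma}

\begin{proof}
By~\eqref{eq:init}, the run for $f$ starts within $r/3$ of its fixed point in $\norm\cdot_*$.
Apply Proposition~\ref{prop:contract} inductively, with $f'=f$ and the second run at the fixed point.
This gives~\eqref{eq:polacc} and shows that all $x$- and $w$-iterates stay within $r/3$ of $x^\star(f)$.
The same holds for the run for $f'$ and its own minimizer.

If $\Delta\le\mu r/3$, the two minimizers are within $r/3$ of each other.
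Both $w$-sequences then stay within $r$ of $x^\star(f)$, and Proposition~\ref{prop:contract} with~\eqref{eq:norms} and~\eqref{eq:init} gives~\eqref{eq:polstab}.
If $\Delta>\mu r/3$, the outputs differ by at most $\Delta/\mu+2r/3\le3\Delta/\mu$.
\end{proof}

\section{The Multilevel Method}\label{sec:multi}

Polishing needs a starting point that is close to the solution and not too sensitive to the data.
We produce one recursively.

\subsection{Algorithm summary}

Assume $\kappa\ge3$. Fix an integer $\ell\ge1$, an accuracy $\eps\in(0,1)$ and a point $x^\circ\in X$. Set
\[
b:=\kappa^{1/(2\ell)},\qquad J:=\big\lceil2b\log(36b\sqrt\kappa R/r)\big\rceil .
\]
Level $i\in\{0,\dots,\ell\}$ handles the class $\mathcal C_i:=\mathcal C(\mu_i,L_i,r)$, where
\[
\mu_i:=b^{2i}\mu,\qquad L_i:=L+\mu_i-\mu,\qquad \kappa_i:=L_i/\mu_i\le\min\{\kappa,\,2b^{2(\ell-i)}\}.
\]
If $f\in\mathcal C_i$, then $f+\frac12(\mu_{i+1}-\mu_i)\norm{\cdot-v}^2\in\mathcal C_{i+1}$ for every $v\in\R^d$.
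Let $K_i:=\lceil45J\sqrt{\kappa_i}\rceil$, and increase $K_0$ by $\lceil9\sqrt\kappa\log(1/\eps)\rceil$.
The method returns $\mathcal M_0(f)$, which is defined as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} The solver $\mathcal M_i(f)$ for $f\in\mathcal C_i$.
\begin{enumerate}
\item If $i=\ell$, return the result of $3J$ projected gradient steps of size $1/L_\ell$ from $x^\circ$.
\item Otherwise set $u_{-1}=u_0=x^\circ$, and for $j=0,\dots,J-1$ compute
\[
v_j=u_j+\frac{b-1}{b+1}(u_j-u_{j-1}),\qquad
u_{j+1}=\mathcal M_{i+1}\Big(f+\frac{\mu_{i+1}-\mu_i}2\norm{\cdot-v_j}^2\Big).
\]
\item Return $\mathcal P_{K_i}(f,u_J)$, computed with the parameters $\mu_i$ and $L_i$.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm makes no data-dependent tests and never evaluates a Hessian.

\subsection{Complexity and stability}

\begin{theorem}\label{thm:upper}
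There is an absolute constant $C$ such that the following holds.
For every $\kappa\ge3$, $\ell\ge1$ and $\eps\in(0,1)$, Algorithm~1 is $\eps$-accurate and $9$-stable on $\mathcal C(\mu,L,r)$, and it takes at most
\begin{equation}\label{eq:cost}
\kappa^{\frac12+\frac1{2\ell}}\Big(C\log\frac{\kappa R}r\Big)^{\ell+1}+C\sqrt\kappa\log\frac1\eps
\end{equation}
steps.
\end{theorem}

\begin{rem}\label{rem:levels}
Let $\Theta:=C\log(\kappa R/r)$ and $\ell:=\lceil\sqrt{\log\kappa/\log\Theta}\rceil$.
The first term of~\eqref{eq:cost} is then at most
\[
\sqrt\kappa\,\Theta^2\exp\big(\tfrac32\sqrt{\log\kappa\,\log\Theta}\big).
\]
This is $\kappa^{1/2+o(1)}$ whenever $\log(R/r)\le\kappa^{o(1)}$.
Stability also bounds the Jacobian of the whole computation with respect to a linear term by $9/\mu$, wherever that Jacobian exists.
\end{rem}

\begin{proof}
Let $\delta:=3^{-J}r/(18\sqrt\kappa R)$.
The definition of $J$ gives $J\ge2b$ and $e^{J/2}\ge36\sqrt\kappa R/r$, so $\delta\ge8^{-J}$.
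We show by downward induction on $i$ that, for $f,f'\in\mathcal C_i$,
\begin{equation}\label{eq:induct}
\norm{\mathcal M_i(f)-x^\star(f)}\le\delta R,\qquad
\norm{\mathcal M_i(f)-\mathcal M_i(f')}\le9\Delta(f,f')/\mu_i .
\end{equation}
For $i=\ell$ we have $\kappa_\ell\le2$, and both claims follow from~\eqref{eq:pg}.
Now let $i<\ell$ and $\lambda:=\mu_{i+1}-\mu_i$.

\emph{Accuracy of $u_J$.}
Let $\hat u_j$ be the sequence obtained by solving each subproblem exactly.
The Moreau envelope $v\mapsto\min_{x\in X}\{F(x)+\frac\lambda2\norm{x-v}^2\}$ is $\lambda$-smooth and $\lambda\mu_i/(\lambda+\mu_i)$-strongly convex on $\R^d$.
Its condition number is thus $b^2$, and its minimizer is $x^\star=x^\star(f)$.
The sequence $\hat u_j$ is Nesterov's constant-momentum method on this envelope.
Its standard guarantee \cite[Section~2.2.1]{N04} gives
$\norm{\hat u_J-x^\star}^2\le(b^2+1)(1-1/b)^J\norm{x^\circ-x^\star}^2$. Therefore
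\[
\norm{\hat u_J-x^\star}\le2be^{-J/(2b)}R\le r/(18\sqrt\kappa).
\]
The exact proximal map is nonexpansive.
By the induction hypothesis, the errors $E_j:=\norm{u_j-\hat u_j}$ satisfy $E_{j+1}\le2E_j+E_{j-1}+\delta R$.
Hence $E_J\le3^J\delta R$, and
\begin{equation}\label{eq:warm}
\norm{u_J-x^\star}\le r/(9\sqrt\kappa).
\end{equation}

\emph{Sensitivity of $u_J$.}
Let $d_j:=\norm{u_j-u_j'}$ compare the runs for $f$ and $f'$.
The objectives passed to level $i+1$ are at distance at most $\Delta+\lambda\norm{v_j-v_j'}$. Thus
\[
d_{j+1}\le\frac9{\mu_{i+1}}\big(\Delta+\lambda(2d_j+d_{j-1})\big)\le\frac{9\Delta}{\mu_i}+27\max\{d_j,d_{j-1}\},
\]
which gives $d_J\le36^J\Delta/\mu_i$.

\emph{Polishing.}
By~\eqref{eq:warm} and $\kappa_i\le\kappa$, Lemma~\ref{lem:polish} applies on $\mathcal C_i$.
Its factor satisfies $\lambda_{K_i}\le3\sqrt\kappa\,e^{-5J}\le36^{-J}$.
The error of the output is at most $36^{-J}r/(9\sqrt\kappa)\le\delta R$.
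The two outputs differ by at most $\Delta/\mu_i+8\Delta/\mu_i$.
This proves~\eqref{eq:induct}.
At level $0$, the additional steps reduce the error bound by a further factor $\eps$, so the method is $\eps$-accurate.

\emph{Cost.}
Apart from those additional steps, the step counts satisfy $N_\ell=3J$ and $N_i\le JN_{i+1}+O(Jb^{\ell-i})$.
Since $J\ge2b$,
\[
N_0=O\Big(J\sum_{i=0}^\ell J^ib^{\ell-i}\Big)=O(J^{\ell+1}).
\]
Finally, $J=O(b\log(\kappa R/r))$ and $b^{\ell+1}=\kappa^{1/2+1/(2\ell)}$, which proves~\eqref{eq:cost}.
\end{proof}

\subsection{Convex programs with linear constraints}

We next drop strong convexity and consider the feasible program
$f^\star:=\min\{f(x):x\in X,\ Ax\in S\}$.

\begin{cor}\label{cor:convex}
Consider objectives with $0\preceq\nabla^2f\preceq L_fI$ and an $M$-Lipschitz Hessian on $X^+$.
Fix $\rho\ge0$, $\eps>0$ and $\ell\ge1$, and let
\[
T:=2+\sqrt{L_fR^2/\eps}+\rho\norm AR/\eps .
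\]
There is a deterministic method that takes $x_0\in X$ and returns $\hat x\in X$ with
$f(\hat x)-f^\star+\rho\dist(A\hat x,S)\le\eps$.
It uses at most $T^{1+1/\ell}\big(C\log(T+MR^3/\eps)\big)^{\ell+1}$ steps, where $C$ is an absolute constant, and it satisfies
\[
\norm{\hat x(f,x_0)-\hat x(f',x_0')}\le9\norm{x_0-x_0'}+9\,\frac{R^2}\eps\,\Delta(f,f').
\]
\end{cor}

\begin{rem}
As $\eps\to0$ with the other parameters fixed, a suitable $\ell$ gives $T^{1+o(1)}$ steps.
The quantity $T$ is the order of the lower bounds known for quadratic objectives without any stability requirement \cite{OX21}.

With $\rho=0$, the error after $N$ steps is $N^{-2+o(1)}$, and the initialization stability of \cite{AK21} is at most nine times the perturbation.
If $f$ is an average of $n$ such losses with uniformly bounded gradients, replacing one loss moves the output by $O(N^2/n)$.
Neither the method nor its rate depends on $n$.
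The rate in \cite{AK22} has a factor $\log^2n$ in place of our $N^{o(1)}$, so the two bounds are incomparable.
\end{rem}

\begin{proof}
Let $\mu:=\eps/R^2$ and $L:=2T^2\mu$.
Replace $f$ by $f+\frac\mu2\norm{\cdot-x_0}^2$, and multiply $A$ and $S$ by $\rho\sqrt{2/\eps}$.
The new objective lies in $\mathcal C(\mu,L,r)$ with $r=\min\{R,\mu/(24M)\}$.
Run Algorithm~1 with accuracy $1/(2T)$ and a point $x^\circ$ that does not depend on $x_0$, and then take one projected gradient step.

The result is within $\frac L2(R/2T)^2=\eps/4$ of the minimum of $F$, and that minimum is at most $f^\star+\eps/2$.
Writing $t=\dist(A\hat x,S)$ for the original $A$ and $S$, we get $f(\hat x)+\rho^2t^2/\eps\le f^\star+3\eps/4$.
The accuracy claim follows from $\rho t\le\rho^2t^2/\eps+\eps/4$.
Two regularized objectives are at distance at most $\Delta(f,f')+\mu\norm{x_0-x_0'}$.
Theorem~\ref{thm:upper} and~\eqref{eq:pg} give the remaining claims.
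\end{proof}

\section{A Lower Bound for Stable Methods}\label{sec:lower}

We now show that the dependence on $R/r$ cannot be removed, even in a much more permissive model.
A randomized method works in $N$ rounds.
In each round it submits a batch of points of $X^+$ and receives the values, gradients and Hessians of $f$ there.
The total number of points may be any number that does not depend on the dimension $d$.
Accuracy in~\eqref{eq:def} is required only in expectation.
Stability is required only in expectation under some coupling of the two outputs, and the coupling may depend on $f$ and $f'$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property.
Let $\kappa\ge\kappa_0$, $D:=\log(R/r)\ge32\log\kappa$ and $\Lambda\ge1$.
Let $A=0$, and let $X$ be a Euclidean ball of diameter $R$.
If an $N$-round method is $10^{-4}$-accurate and $\Lambda$-stable on $\mathcal C(\mu,L,r)$ in every dimension, then
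\[
N\ \ge\ c\min\Big\{\frac\kappa{\log(2\Lambda)},\ \sqrt{\frac{\kappa D}{\log(2\Lambda)}}\Big\}.
\]
This remains true if the Hessians are $\mu/(24r)$-Lipschitz and stability is required only under changes of the linear term.
\end{theorem}

Theorem~\ref{thm:lower} and Remark~\ref{rem:levels} together give the threshold.

\begin{cor}
Let $\kappa\to\infty$, with $R/r$ depending on $\kappa$.
A $10^{-4}$-accurate, $O(1)$-stable method with at most $\kappa^{1/2+o(1)}$ steps exists for all problems~\eqref{eq:problem} with $f\in\mathcal C(\mu,L,r)$, in all dimensions, if and only if $\log(R/r)\le\kappa^{o(1)}$.
\end{cor}

For the proof, we rescale so that $\mu=1$ and $X$ is the unit ball. Then $R=2$ and $X^+$ has radius $3$.
We take $\kappa$ larger than an absolute constant, and we may assume $N\le\kappa$. Set
\[
W:=\sqrt\kappa/11,\qquad n:=\max\{N,\lceil20W\rceil\},\qquad m:=n+1 .
\]
The construction has one parameter $a\in[1,W^2]$, which is chosen at the end. Let
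\[
s:=n\sqrt a/W,\qquad \Gamma:=\{z\in\mathbb C:|z-a-1|=a\}.
\]
On the circle $\Gamma$ we have $\re z\ge1$ and $|z|^2\le2(a+1)\re z\le4W^2\re z$.

\subsection{Accurate polynomials are large on \texorpdfstring{$\Gamma$}{Gamma}}

Define the operator $H$ on $\ell^2$ by $y^\top Hy=W^2\sum_{j\ge1}(y_j-y_{j+1})^2$, so that $\norm H\le4W^2$.
Let $\K_j$ be the span of the first $j$ unit vectors $e_1,\dots,e_j$, and identify $\R^m$ with $\K_m$.
On $\R^m$ we write $H$ for the compression, which agrees with $H$ on $\K_n$.

Let $V_j$ be the polynomial of degree $j$ with $V_j(4W^2\sin^2(\alpha/2))=\cos((j+\frac12)\alpha)/\cos(\alpha/2)$.
The three-term recurrence for cosines gives $e_{j+1}=V_j(H)e_1$.
Associate with $y$ the function $p_y:=W^{-1/2}\sum_jy_jV_{j-1}$.
Then $p_{Hy}(z)=zp_y(z)$, and Parseval's identity with $t=2W\sin(\alpha/2)$ reads
\begin{equation}\label{eq:parseval}
\norm y^2=\frac1\pi\int_{-2W}^{2W}|p_y(t^2)|^2\sqrt{1-t^2/(4W^2)}\,dt .
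\end{equation}
The zeros of $V_j$ are positive and $V_j(0)=1$.
Hence $|V_j(z)|\le V_j(-|z|)\le e^{j\sqrt{|z|}/W}$, where the last step uses the hyperbolic form of the definition.
For $y\in\R^m$, write $p_y(z)=v_z^\top y$ with $v_z\in\mathbb C^m$. Since $m/W\le2s$,
\begin{equation}\label{eq:vz}
\norm{v_z}\le\sqrt{2s}\,e^{\sqrt5s}\le e^{3s}\qquad\text{for }|z|\le5a .
\end{equation}

The function $\Phi(y):=\frac12y^\top(I+H)y-\sqrt Wy_1$ has a minimizer $y^\star\in\ell^2$, with $p_{y^\star}(z)=1/(1+z)$.
By~\eqref{eq:parseval}, $\frac14\le\norm{y^\star}^2\le\frac12$.
The entries $y_j^\star$ are positive and proportional to $q^j$, where $q\in(0,1)$ solves $W^2(1-q)^2=q$.
Thus $e^{-1/W}\le q\le e^{-0.9/W}$.
For the vector $\bar y\in\K_n$ with entries $(y^\star_j-y^\star_{n+1})_+$, summing geometric series gives
\begin{equation}\label{eq:ybar}
\norm{\bar y-y^\star}_{I+H}^2\le(2n/W+2)\,q^{2n}\norm{y^\star}^2\le10^{-8}.
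\end{equation}
In particular, the compact convex set $\mathcal A:=\{y\in\R^m:\norm{y-y^\star}\le10^{-3}\}$ is nonempty.

\begin{lemma}\label{lem:poly}
If $y\in\mathcal A$ and $\max_\Gamma|p_y|\le\Lambda'$ with $\Lambda'\ge1$, then $a/s\le240+96\log\Lambda'$.
\end{lemma}

\begin{proof}
Let $\rho:=a/(24s)$, so that $\rho\le\sqrt a\le W$. We may assume $\rho\ge10$. Put $k:=\lfloor\rho\rfloor$ and
\[
E(t):=p_y(t^2)-\frac1{1+t^2},\qquad g(t):=(1-t^2/\rho^2)^k\,e^{2\mathrm ikt/\rho}.
\]
Integrate $E(t)g(t)/(t+\mathrm i)$ around the upper half-disc of radius $\rho$.
The only pole is at $t=\mathrm i$, so the integral has modulus $\frac\pi2g(\mathrm i)\ge\frac\pi2e^{-2}>0.21$.

On the diameter we have $|g|\le1$, and~\eqref{eq:parseval} gives $\int_{-W}^W|E|^2\le4\cdot10^{-6}$.
By Cauchy--Schwarz, the diameter contributes at most $0.004$.
On the arc $t=\rho e^{\mathrm i\alpha}$ we have $|g|=(2\sin\alpha\,e^{-2\sin\alpha})^k\le e^{-k}$ and $|t+\mathrm i|\ge\rho$.
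The arc therefore contributes at most $\pi e^{-k}\max_{\rm arc}|E|$.
It follows that $\max_{\rm arc}|E|\ge e^\rho/43$, and so
\[
\max_{|z|=\rho^2}|p_y(z)|\ge e^\rho/43-1\ge e^{\rho/2}.
\]

Now use the circles about $a+1$ of radii $a$, $a+2\rho^2$ and $3a$.
The second encloses $\{|z|=\rho^2\}$.
On the third, $|p_y|\le e^{3s}$ by~\eqref{eq:vz} and $\norm y\le1$.
Hadamard's three-circle theorem gives
\[
\frac\rho2\le\log\Lambda'+\frac{\log(1+2\rho^2/a)}{\log3}\cdot3s\le\log\Lambda'+\frac{6s\rho^2}a=\log\Lambda'+\frac\rho4 .
\]
Thus $a/s=24\rho\le96\log\Lambda'$.
\end{proof}

The quantity $\int|p_y|^2d\omega$ is convex in $y$ and linear in the measure $\omega$.
By the minimax theorem, we can fix a probability measure $\omega$ on $\Gamma$ such that
\begin{equation}\label{eq:minimax}
\min_{y\in\mathcal A}\int|p_y|^2\,d\omega=\min_{y\in\mathcal A}\max_\Gamma|p_y|^2 .
\end{equation}

\subsection{Two nearby copies of the tridiagonal instance}

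Set $\gamma:=e^{-3s}/(4m)$ and $\eta:=\gamma^2m^{-10}$. Define the real matrices
\[
G:=\gamma^2\Big(\int\re(v_zv_z^*)\,d\omega(z)+W^{-2}I\Big),\qquad
U_\pm:=\begin{pmatrix}(I-G/2)^{1/2}\\ \pm(G/2)^{1/2}\end{pmatrix}\in\R^{2m\times m}.
\]
By~\eqref{eq:vz}, $\norm G\le1/(8m^2)$.
Both $U_+$ and $U_-$ are isometries, and $U_-^\top U_+=I-G$.
Consequently, for $y,y'\in\R^m$,
\begin{equation}\label{eq:sep}
\norm{U_+y-U_-y}^2=2\norm y_G^2,\qquad
\norm{U_+y-U_-y'}^2\ge\norm y^2-\norm{y-Gy}^2\ge\norm y_G^2 .
\end{equation}
The two copies of $y$ are thus separated according to the size of $p_y$ on $\Gamma$.
The next lemma places both copies in one convex function.

\begin{lemma}\label{lem:hard}
There is a convex function $\chi:\R^{2m}\to\R$ with a $100W^2$-Lipschitz gradient and a $\kappa^{15}e^{6s}$-Lipschitz Hessian that has the following properties.
\begin{enumerate}
\item[(i)] For each sign and each $1\le t\le n$, there is a smooth function of the first $t+1$ coordinates of $U_\pm^\top\xi$ that coincides with $\chi$ near every $\xi$ with $\norm\xi\le3$ and $\dist(\xi,U_\pm\K_t)\le\eta/8$.
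\item[(ii)] $\chi(\xi)\ge\frac12\norm{U_+^\top\xi}_H^2-O(m^{-2})$ for $\norm\xi\le1$, and $\chi(U_+\bar y)\le\frac12\norm{\bar y}_H^2+O(m^{-2})$.
\end{enumerate}
Here ``smooth'' means twice continuously differentiable, and the implied constants are absolute.
\end{lemma}

\begin{proof}
With the convention $y_{m+1}=0$, let
\[
\phi_\eta(y):=\frac{W^2}2\sum_{j=1}^m\big(|y_j-y_{j+1}|-\eta\big)_+^2,\qquad \psi_\pm(\xi):=\phi_\eta(U_\pm^\top\xi).
\]
These functions are convex and $4W^2$-smooth.
On $\norm y\le4$, the values and gradients of $\phi_\eta$ are within $O(W^2\sqrt m\,\eta)$ of those of $\phi_0(y)=\frac12\norm y_H^2$.

\emph{Step 1: each copy dominates near its own subspace.}
Let $Z_\pm$ be the set of $\xi$ with $\norm\xi\le4$ and $\dist(\xi,U_\pm\K_n)\le\eta$.
We claim that every $\xi\in Z_+$ with $\norm\xi\ge m^{-2}$ satisfies
\begin{equation}\label{eq:slack}
\psi_+(\xi)-\psi_-(\xi)-\frac1{32W^2}\norm{\nabla\psi_+(\xi)-\nabla\psi_-(\xi)}^2\ge0 .
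\end{equation}
The claim for $Z_-$, with the signs exchanged, is symmetric.

First replace $\phi_\eta$ by $\phi_0$, and take $\xi=U_+y$ with $y\in\K_n$. Since $p_{Hy}=zp_y$,
\[
\Xi:=y^\top HGy=\gamma^2\Big(\int\re z\,|p_y(z)|^2\,d\omega+W^{-2}\norm y_H^2\Big).
\]
We have $W^2m^{-2}I\preceq H\preceq4W^2I$ on $\R^m$. Together with the two inequalities on $\Gamma$, this gives
\[
\norm{Hy}_G^2\le4W^2\,\Xi,\qquad \norm y_G^2\le\frac{m^2}{W^2}\,\Xi,\qquad \Xi\ge\frac{\gamma^2}{m^2}\norm y^2 .
\]
In particular, $\norm{Gy}_H^2\le4W^2\norm G\norm y_G^2\le\Xi/2$.
The difference of the values in~\eqref{eq:slack} is $\Xi-\frac12\norm{Gy}_H^2\ge\frac34\Xi$.
The difference of the gradients is $(U_+-U_-)Hy+U_-HGy$.
By~\eqref{eq:sep}, its squared norm is at most $4\norm{Hy}_G^2+8W^2\norm{Gy}_H^2\le20W^2\,\Xi$.
The left side of~\eqref{eq:slack} is therefore at least $\Xi/8$.

Now let $\xi$ be as in the claim, and let $U_+y$ be its projection onto $U_+\K_n$.
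Then $\norm y\ge m^{-2}/2$, so $\Xi/8\ge\gamma^2m^{-6}/32$.
Restoring $\phi_\eta$ and moving from $U_+y$ to $\xi$ changes the values and gradients by $O(W^2\sqrt m\,\eta)$, and the gradients have norm $O(W^2)$.
The left side of~\eqref{eq:slack} thus changes by $O(W^2\sqrt m\,\eta)=O(\gamma^2m^{-7})$.
This proves the claim.

\emph{Step 2: joining the copies.}
Let $\bar L:=20W^2$ and
\[
\varphi(u):=\sup_v\Big\{\max_\pm\psi_\pm(u+v)-\frac{\bar L}2\norm v^2\Big\},\qquad
\psi(\xi):=\min_u\Big\{\varphi(u)+\frac{\bar L}2\norm{\xi-u}^2\Big\}.
\]
The function $\varphi$ is finite and convex, so its Moreau envelope $\psi$ is convex and $\bar L$-smooth.
Taking $v=\xi-u$ shows that $\psi\ge\max_\pm\psi_\pm\ge0$.

Suppose that~\eqref{eq:slack} holds at $\xi$.
By $4W^2$-smoothness and Young's inequality, the paraboloid
\[
\pi(\xi'):=\psi_+(\xi)+\ip{\nabla\psi_+(\xi)}{\xi'-\xi}+\frac{\bar L}2\norm{\xi'-\xi}^2
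\]
majorizes both $\psi_+$ and $\psi_-$.
At its vertex $u$ we get $\varphi(u)\le\pi(u)$, and hence $\psi(\xi)\le\pi(\xi)=\psi_+(\xi)$.
So $\psi=\psi_+$ wherever~\eqref{eq:slack} holds, and symmetrically for $\psi_-$.
This includes $\xi=0$, and therefore $\psi(\xi)\le\frac{\bar L}2\norm\xi^2$ everywhere.

\emph{Step 3: flattening and smoothing.}
Let $\theta:=\bar Lm^{-4}/2=O(m^{-2})$.
Define $\sigma$ by $\sigma(0)=0$ and $\sigma'(t)=\min\{1,(t/\theta-1)_+\}$, so that $t-2\theta\le\sigma(t)\le t$ for $t\ge0$.
The function $\sigma\circ\psi$ is convex.
It is $5\bar L$-smooth, because $\norm{\nabla\psi}^2\le2\bar L\psi\le4\bar L\theta$ wherever $\sigma''(\psi)\ne0$.
For $\norm\xi\le m^{-2}$, both $\sigma\circ\psi$ and $\sigma\circ\psi_\pm$ vanish.
By Steps 1 and 2,
\begin{equation}\label{eq:agree}
\sigma\circ\psi=\sigma\circ\psi_\pm\quad\text{on all of }Z_\pm .
\end{equation}

Let $\chi(\xi)$ be the average of $\sigma\circ\psi$ over the ball of radius $\eta/8$ about $\xi$.
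Averaging preserves convexity and smoothness.
The uniform distributions on two such balls have total variation distance at most $16m\norm{\xi-\xi'}/\eta$.
The Hessian of $\chi$ is therefore Lipschitz with constant $O(\kappa m/\eta)=O(\kappa m^{13}e^{6s})$, which is at most $\kappa^{15}e^{6s}$.

For (i), the values of $\chi$ within $\eta/8$ of $\xi$ involve only points within $3\eta/8$ of $U_\pm\K_t$.
At these points~\eqref{eq:agree} holds, and the terms of $\phi_\eta$ with $j>t$ vanish.
So $\chi$ coincides there with the average of $\sigma$ applied to the first $t$ terms, and these involve only $t+1$ coordinates.
For (ii), convexity and smoothness give $\sigma\circ\psi\le\chi\le\sigma\circ\psi+\bar L\eta^2$.
Now use $\psi\ge\psi_+$ for the first bound, and~\eqref{eq:agree} at $U_+\bar y$ for the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $D/12<n/W$, then $n>25W$, so $N=n\ge WD/12$ and the theorem holds.
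Otherwise, choose $a\in[1,W^2]$ so that $s=\min\{n,D/12\}$.
For $O\in\R^{d\times2m}$ with orthonormal columns, define
\[
f_\pm(x):=\tfrac12\norm x^2+\chi(O^\top x)+c_\pm^\top x,\qquad c_\pm:=-\sqrt W\,OU_\pm e_1 .
\]
These functions are $1$-strongly convex and $\kappa$-smooth.
Their Hessians are Lipschitz with constant $\kappa^{15}e^{D/2}\le e^D/48=1/(24r)$, so $f_\pm\in\mathcal C(1,\kappa,r)$.
They differ only in the linear term. Since $p_{\sqrt We_1}=1$, \eqref{eq:sep} gives
\begin{equation}\label{eq:dc}
\Delta(f_+,f_-)^2=2W\norm{e_1}_G^2=2\gamma^2(1+W^{-1})\le4\gamma^2 .
\end{equation}

\emph{Each run stays near its own copy.}
Draw $O$ uniformly at random and consider the run on $f_+$, in which the method may be told $c_+$.
Complete $U_+$ to an orthogonal matrix $\bar U$, and let $u_1,\dots,u_{2m}$ be the columns of $O\bar U$.
They form a uniformly random orthonormal frame.
Call $x\in X^+$ \emph{$t$-confined} if
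\[
\dist(O^\top x,U_+\K_t)^2=\sum_{j>t}\ip{u_j}x^2\le\eta^2/64 .
\]
Consider a simulated run in which round $t$ is answered with $\chi$ replaced by the function in Lemma~\ref{lem:hard}(i).
Those answers depend on $O$ only through $u_1,\dots,u_{t+1}$.
Hence each query $x$ of round $t$ is determined by the random seed and $u_1,\dots,u_t$.
The same holds for the output, with $t=N+1$.
Given these data, each later $u_j$ is uniform on the unit sphere of a space of dimension $d-t$. Therefore
\[
\E\sum_{j>t}\ip{u_j}x^2\le\frac{18m}{d-2m}.
\]
For large $d$, Markov's inequality and a union bound show that, with probability at least $9/10$, every query of every round $t$ is $t$-confined and the output is $(N+1)$-confined.
On this event, Lemma~\ref{lem:hard}(i) and induction on $t$ show that the simulated run is the true run.

The same argument applies to $f_-$ and $U_-$.
We may therefore fix one $O$ for which the probabilities that the two outputs $\hat x_\pm$ are not $(N+1)$-confined sum to at most $1/5$.

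\emph{The minimizer of $f_+$.}
Let $\tilde y:=U_+^\top O^\top x^\star(f_+)$. The point $OU_+\bar y$ lies in $X$, so Lemma~\ref{lem:hard}(ii) gives
\[
\Phi(\tilde y)\le f_+(x^\star(f_+))+O(m^{-2})\le f_+(OU_+\bar y)+O(m^{-2})\le\Phi(\bar y)+O(m^{-2}).
\]
Since $\Phi(y)-\Phi(y^\star)=\frac12\norm{y-y^\star}_{I+H}^2$, \eqref{eq:ybar} implies $\norm{\tilde y-y^\star}\le2\cdot10^{-4}$.

\emph{Comparing the outputs.}
Use the coupling provided by stability.
By Markov's inequality and~\eqref{eq:dc}, with probability at least $1-\frac15-\frac13-\frac13>0$ both outputs are confined and
\[
\norm{\hat x_+-x^\star(f_+)}\le6\cdot10^{-4},\qquad \norm{\hat x_+-\hat x_-}\le6\Lambda\gamma .
\]
Fix such an outcome.
There are $y,y'\in\K_{N+1}$ with $\norm{O^\top\hat x_+-U_+y}\le\eta/8$ and $\norm{O^\top\hat x_--U_-y'}\le\eta/8$.
The bounds above show that $y\in\mathcal A$.

Since $y$ vanishes beyond coordinate $N+1$, we have $10^{-3}\ge q^{N+1}\norm{y^\star}\ge\frac12e^{-(N+1)/W}$.
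Thus $N\ge5W$ and $n\le5N$. Moreover, by~\eqref{eq:sep},
\[
\gamma\Big(\int|p_y|^2d\omega\Big)^{1/2}\le\norm y_G\le\norm{U_+y-U_-y'}\le6\Lambda\gamma+\eta/4\le7\Lambda\gamma .
\]
By~\eqref{eq:minimax}, some element of $\mathcal A$ has a polynomial bounded by $7\Lambda$ on $\Gamma$.
Lemma~\ref{lem:poly} now gives
\[
\frac{W^2\min\{n,D/12\}}{n^2}=\frac as\le240+96\log(7\Lambda).
\]
Since $N\le n\le5N$ and $W^2=\kappa/121$, the theorem follows. \qed

\section{Conclusion}\label{sec:conclusion}

The auxiliary-variable splitting of cuPDQPx relies on a constant Hessian.
We showed that a Hessian that is nearly constant on very small balls is enough for stable acceleration, provided the splitting is applied at every level of a recursion.
For strongly convex problems on a bounded set, the resulting method is Lipschitz in the objective and takes $\kappa^{1/2+o(1)}$ steps at constant accuracy whenever $\log(R/r)\le\kappa^{o(1)}$.
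In high dimension, no stable method achieves this under a weaker growth condition.

The size of the overhead remains open.
When $R/r$ is a large fixed power of $\kappa$, our bounds place it between $\Omega(\sqrt{\log\kappa})$ and $\exp(O(\sqrt{\log\kappa\,\log\log\kappa}))$.
We also do not know whether a single-loop method can achieve a similar guarantee, or whether linear constraints can be enforced exactly with a stable linear rate.

\begin{thebibliography}{99}\small
\bibitem{AK21} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021. arXiv:2102.02167.
\bibitem{AK22} A.~Attia and T.~Koren. Uniform stability for first-order empirical risk minimization. \emph{COLT}, 2022. arXiv:2207.08257.
\bibitem{BPV22} J.~Bolte, E.~Pauwels, and S.~Vaiter. Automatic differentiation of nonsmooth iterative algorithms. \emph{NeurIPS}, 2022.
\bibitem{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
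\bibitem{CJY18} Y.~Chen, C.~Jin, and B.~Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
\bibitem{DBGLD25} C.~Dirren, M.~Bianchi, P.~D. Grontas, J.~Lygeros, and F.~D\"orfler. Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach. \emph{AISTATS}, 2025.
\bibitem{Gi92} J.~C. Gilbert. Automatic differentiation and iterative processes. \emph{Optim. Methods Softw.}, 1:13--21, 1992.
\bibitem{G92} O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.}, 2:649--664, 1992.
\bibitem{HRS16} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{HY12} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. \emph{SIAM J. Imaging Sci.}, 5:119--149, 2012.
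\bibitem{LZ18} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171:167--215, 2018.
\bibitem{LL86} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem{LMH15} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem{LPY26} H.~Lu, Z.~Peng, and J.~Yang. cuPDQPx: A GPU-accelerated restarted Halpern PDHG for large-scale convex quadratic programming. arXiv:2610.38706, 2026.
\bibitem{LY23} H.~Lu and J.~Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.
\bibitem{MO20} S.~Mehmood and P.~Ochs. Automatic differentiation of some first-order methods in parametric optimization. \emph{AISTATS}, 2020.
\bibitem{Ne94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10:451--463, 1994.
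\bibitem{N04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OX21} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185:1--35, 2021.
\bibitem{THG17} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.
\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{ZYKH23} L.~Zhang, J.~Yang, A.~Karbasi, and N.~He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. \emph{NeurIPS}, 2023. arXiv:2310.17759.
\end{thebibliography}

\end{document}
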